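# Ordering with two factors and monotone concave costs: a well-solvable case for dependent bus traffic and 3D stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ordering $n$ elements, each described by two numbers, called factors. The cost is a sum of arbitrarily many terms. Each term is a nondecreasing concave function of a prefix sum of one factor, or more generally of its sum with nonincreasing position weights. We show that an optimal order can be found in polynomial time. The proof rests on a planarity argument, which makes the value of the linearized problem submodular.

The theorem minimizes the dynamic power of an arbitrarily spaced linear bus in two models of dependent traffic. In the first, the traffic is a mixture of two product matrices, and in each of them a terminal at an end of the bus carries at least half of the activity. In the second, the tasks have product traffic among themselves and arbitrary traffic with the two end terminals. The theorem also orders the dies of a 3D stack under one concave and one positive linear cumulative cost. Its restrictions are needed unless P = NP. Without terminals, a mixture of two product matrices is NP-hard. A mixture of three is strongly NP-hard, with or without a dominant terminal.

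*Keywords:* Quadratic assignment problem; Minimum linear arrangement; Submodular minimization; Networks on chip; 3D VLSI

## 1. Introduction

Emanuel, Wimer and Wolansky [5] modeled several VLSI ordering problems as Quadratic Assignment Problems (QAP) solved by one fixed order, the Symmetric Pyramidal Tour Permutation (SPTP). In these solvable models an element is described by a single number. Their paper asks for well-solvable models in which the activities of the processors are dependent. It also asks how to order a 3D stack under several design factors. We describe the two problems and then their common form.

### 1.1. Minimizing the dynamic power of a bus with dependent traffic

A segmented bus has processors at positions $1,\dots,n$, and a permutation $\pi$ allocates task $i$ to position $\pi(i)$. Positions $0$ and $n+1$ may hold fixed *terminals*, such as a host or a memory controller. The segment between positions $k$ and $k+1$ has length $\ell_k\ge0$. If $c_{ij}$ is the traffic between two tasks or terminals, the dynamic power is proportional to

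$$\sum_{k=0}^{n}\ell_k\sum_{\pi(i)\le k<\pi(j)}c_{ij}. \tag{1.1}$$

With unit lengths and no terminals this is the weighted minimum linear arrangement problem. SPTP solves it for independent activities, $c_{ij}=p_ip_j$, and more generally for monotone Anti-Monge traffic [3]. A fixed order also solves it for Robinson traffic [12]. For independent activities and arbitrary lengths, Çela, Schmuck, Wimer and Woeginger [4] gave a pseudo-polynomial algorithm and asked whether the problem is NP-hard.

Dependence arises when an application runs in several *modes*, with activities that are independent within a mode but change between modes. With $r$ modes, each task and terminal has a nonnegative activity vector $v_i\in\mathbb Z^r$, and $c_{ij}=\langle v_i,v_j\rangle$. The modes may rank the tasks in unrelated ways. We call a mode *dominated* if one terminal carries at least half of its total activity, counted over tasks and terminals. The last two rows of the following table are proved in this paper.

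| Modes | No terminals, unit lengths | Every mode dominated |
|---|---|---|
| 1 | SPTP [3,5] | Sorting |
| 2 | NP-hard (Theorem 2) | Polynomial for arbitrary lengths (Corollary 1) |
| 3 | Strongly NP-hard (Theorem 3) | Strongly NP-hard for unit lengths (Theorem 3) |

We also obtain a polynomial algorithm for arbitrary lengths when the tasks have product traffic among themselves and arbitrary traffic with the terminals. This contains the minimization problem of [4] as a special case.

### 1.2. Ordering the dies of a 3D stack

Number the levels of a stack from the top. Let die $i$ have $a_i$ gates and draw current $b_i$. The totals above the $k$th interface are

$$A_k(\pi)=\sum_{\pi(i)\le k}a_i,\qquad B_k(\pi)=\sum_{\pi(i)\le k}b_i,\qquad 1\le k\le n-1.$$

Suppose that the number of signal vias at the interface is a concave function of $A_k$, as in estimates based on Rent's rule, and that the number of supply vias is proportional to $B_k$. The total is then

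$$\sum_{k=1}^{n-1}\big[f_k(A_k(\pi))+\lambda_kB_k(\pi)\big],\qquad \lambda_k>0. \tag{1.2}$$

We show that (1.2) can be minimized in polynomial time for arbitrary concave $f_k$.

### 1.3. The two-factor ordering problem

Let element $i$ have integer factors $v_i=(a_i,b_i)$ of any sign. For $1\le j\le m$, let $w^j_1\ge\dots\ge w^j_n$ be integer weights, and let $T_j(\pi)$ be either

$$\sum_i a_iw^j_{\pi(i)}\quad\text{(type }a\text{)}\qquad\text{or}\qquad \sum_i b_iw^j_{\pi(i)}\quad\text{(type }b\text{)}.$$

The prefix sums $A_k$ and $B_k$ are examples. Let $I_j$ be the interval between the smallest and largest values of $T_j$; both are found by sorting. The *two-factor ordering problem* is to minimize

$$F(\pi)=\sum_{j=1}^m f_j(T_j(\pi)), \tag{1.3}$$

where $f_j$ is concave and nondecreasing on $I_j$. Each $f_j$ is given by an evaluation oracle and takes integer values at integers. If all the terms have the same type, sorting solves the problem. Our main result, Theorem 1, is a polynomial algorithm for two types.

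The closest general methods for concave objectives require a fixed number $m$ of linear forms, together with weights in unary [2] or polynomially many edge directions of the underlying polytope [13]. None of these is assumed here. For nonnegative factors and level-independent functions of prefix sums, (1.3) is a submodular minimum linear ordering problem. That problem is NP-hard and has mainly been studied for approximation [1,7,10]. Exact algorithms are known for series-parallel decomposable functions [8] and for some matroids [7].

Section 2 shows that the optimal value of the linear version of (1.3) is submodular in its coefficients, and that its optimal solutions change only polynomially often along monotone paths. Section 3 derives the algorithm from these two facts. Section 4 proves the hardness results.

## 2. The linear two-factor problem

Assume $n\ge2$. Call $L(\pi)=(A(\pi),B(\pi))\in\mathbb Z^{2n-2}$ the *load vector* of $\pi$. For a nonnegative vector $p=(x,y)\in\mathbb R^{2n-2}$, let

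$$V(p)=\min_\pi\,\langle p,L(\pi)\rangle=\min_\pi\sum_{k=1}^{n-1}\big[x_kA_k(\pi)+y_kB_k(\pi)\big]. \tag{2.1}$$

Define points in the plane by $P_t=\sum_{k=t}^{n-1}(x_k,y_k)$, $1\le t\le n$. The cost in (2.1) equals $\sum_i\langle v_i,P_{\pi(i)}\rangle$, so (2.1) is a linear assignment problem. If $p>0$, both coordinates of $P_t$ decrease strictly with $t$. Hence $P_1,\dots,P_k$ are separated from the other points both by a horizontal line and by a vertical line.

Let $r_i\in\{1,\dots,n\}$ be the rank of $a_i$ among the distinct values of the first factor, in increasing order. Put

$$R(\pi)=\sum_{k=1}^{n-1}\sum_{\pi(i)\le k}r_i.$$

This integer lies between $1$ and $n^3$ and depends only on $L(\pi)$. Call a change of permutation *descending* if

$$\Delta A\le0,\qquad \Delta B\ge0,\qquad \Delta R<0,$$

where vector inequalities are componentwise. Call it *ascending* if the three reverse inequalities hold.

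**Lemma 1.** *Let $p>0$, and assume that no three of the points $P_t$ are collinear. Let $\pi$ and $\pi'$ be optimal in (2.1). After relabeling elements with equal vectors $v_i$ in $\pi'$, the following holds for every cycle of the change from $\pi$ to $\pi'$. Applying this cycle alone to $\pi$ gives an optimal permutation, and this change is descending, is ascending, or leaves the load vector unchanged.*

**Proof.** For each element that moves, draw a straight arc from $P_{\pi(i)}$ to $P_{\pi'(i)}$. Choose the relabeling that minimizes the total length of the arcs. The arcs form vertex-disjoint directed cycles.

By linear programming duality there are prices $u_t$ such that a permutation is optimal exactly when it places every $i$ at a position minimizing $\langle v_i,P_t\rangle+u_t$. Thus applying any one cycle preserves optimality.

If $P_s$ is an end of the arc of $i$ and $P_t$ is an end of the arc of $j$, adding the two minimality inequalities gives $\langle v_i-v_j,P_s-P_t\rangle\le0$. Taking convex combinations,

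$$\langle v_i-v_j,\,X-Y\rangle\le0\quad\text{for all }X\text{ on the arc of }i\text{ and }Y\text{ on the arc of }j. \tag{2.2}$$

Suppose that two nonparallel arcs share an interior point. At this point (2.2) is an equality, and it is a positive combination of the four inequalities for the ends. All four are therefore equalities. Hence $v_i-v_j$ is orthogonal to both arcs, and $v_i=v_j$. Exchanging the heads of the two arcs is then a relabeling that shortens them, a contradiction. As no three points are collinear, every cycle of length at least three is a simple polygon.

Consider such a polygon, oriented counterclockwise, and fix $k$. A horizontal line between $P_k$ and $P_{k+1}$ meets its interior in disjoint intervals. The right end of each interval lies on an upward arc, whose element $i$ enters the first $k$ positions. The left end lies on a downward arc, whose element $j$ leaves them. By (2.2), $a_i\le a_j$. This pairs all entering elements with all leaving elements, so $\Delta A_k\le0$. The same pairs show that $\Delta R<0$ unless $\Delta A=0$.

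Now take a vertical line between $P_k$ and $P_{k+1}$. The lower end of each interior interval lies on a rightward arc, whose element $i$ enters. The upper end lies on a leftward arc, whose element $j$ leaves. By (2.2), $b_i\ge b_j$, so $\Delta B_k\ge0$.

Optimality gives $\langle x,\Delta A\rangle+\langle y,\Delta B\rangle=0$, so $\Delta A=0$ implies $\Delta B=0$. The change is thus descending or leaves $L$ unchanged. For a clockwise polygon all signs are reversed.

Finally, a cycle of length two exchanges elements $i$ and $j$ at positions $s<t$, with $\langle v_i-v_j,P_s-P_t\rangle=0$. Since $P_s-P_t>0$, either $v_i=v_j$, or $a_i-a_j$ and $b_i-b_j$ have strictly opposite signs. The claim follows in this case too. $\square$

Ordering solutions by the orientation of planar cycles is familiar from flows in planar graphs [11]. Here the assignment graph is complete bipartite, and planarity is a consequence of optimality.

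Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$.

**Lemma 2.** *The following hold in the nonnegative orthant.*

1. *If $p\preceq p'$, $d\succeq0$, and $p,p',p+d,p'+d$ are nonnegative, then*
$$V(p'+d)-V(p')\le V(p+d)-V(p). \tag{2.3}$$
2. *For every chain $p^1\preceq\dots\preceq p^q$, one can choose an optimal permutation at each point so that at most $n^3$ distinct load vectors occur.*

**Proof.** The equations $\langle p,L(\pi)-L(\pi')\rangle=0$ with $L(\pi)\ne L(\pi')$ define finitely many hyperplanes. Call $p>0$ *regular* if it lies on none of them. At a regular point the optimal load vector $L(p)$ is unique and locally constant. We first prove the following claim.

> If $p\preceq p'$ are regular, then $L(p)=L(p')$, or the change from an optimum at $p$ to an optimum at $p'$ is descending.

After a small perturbation, $e=p'-p$ has a strictly positive $x$-part and a strictly negative $y$-part. For $r<s<t$, the collinearity of $P_r,P_s,P_t$ is an equation $XY'-X'Y=0$ in four independent linear forms of $p$. This quadratic form has rank four, so it does not vanish identically on any hyperplane. Hence the points of our hyperplanes at which three of the $P_t$ are collinear form a set of codimension at least two. After a small generic translation, the segment from $p$ to $p'$ avoids this set.

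The segment meets the hyperplanes at finitely many points. Let $p^*$ be one of them, and let $\pi$ and $\pi'$ be optimal just before and just after it. Both are optimal at $p^*$, so Lemma 1 applies. The change $\Delta L$ made by one cycle satisfies

$$\langle p^*,\Delta L\rangle=0\qquad\text{and}\qquad\langle p^*-\varepsilon e,\Delta L\rangle\ge0$$

for small $\varepsilon>0$. Thus $\langle e,\Delta L\rangle\le0$, which excludes an ascending cycle. The changes in $L$ and $R$ add over the cycles and over the crossing points. This proves the claim.

For part 1, add the same small generic positive vector to all four points, making them regular. For all but finitely many $s\in[0,1]$, the claim gives

$$\langle d,L(p'+sd)\rangle\le\langle d,L(p+sd)\rangle.$$

Integration over $s$ gives (2.3) for the shifted points, and continuity of $V$ removes the shift.

For part 2, shift the whole chain in the same way. If the shift is small enough, an optimum at a shifted point is optimal at the original point. Along the shifted chain, every change of the load vector lowers $R$, which has at most $n^3$ values. $\square$

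## 3. The minimization of the concave two-factor cost

We begin with three normalizations of (1.3).

- Discard the terms with constant $T_j$, and let $W$ be the largest length of an interval $I_j$.
- Replace $f_j(u)$ by $(mW+1)f_j(u)+u$. Every minimizer of the new cost minimizes the old one, and the functions are now strictly increasing.
- Subtract $w^j_n$ from all the weights $w^j_t$, and shift the argument of $f_j$ accordingly.

A term of type $a$ now has $T_j=\sum_k(w^j_k-w^j_{k+1})A_k$, and similarly for type $b$. For nonnegative $z\in\mathbb R^m$ we therefore have

$$U(z):=\min_\pi\sum_jz_jT_j(\pi)=V(p(z)),$$

where $p(z)$ is a linear map with nonnegative coefficients.

Write $z\preceq z'$ if $z_j\le z'_j$ for type $a$ and $z_j\ge z'_j$ for type $b$. Let $\vee$ and $\wedge$ be the lattice operations of this order. The map $p(z)$ preserves $\preceq$, and $z-(z\wedge z')=(z\vee z')-z'\succeq0$. Hence (2.3) shows that $U$ is submodular:

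$$U(z\vee z')+U(z\wedge z')\le U(z)+U(z'). \tag{3.1}$$

A *node family* $N=(N_1,\dots,N_m)$ consists of sets $N_j\subseteq I_j\cap\mathbb Z$, each containing both ends of $I_j$. A *gap* of $N_j$ is an open interval between consecutive nodes. Let $f_j^N$ be the piecewise linear interpolation of $f_j$ at $N_j$, and let

$$F^N(\pi)=\sum_jf_j^N(T_j(\pi)).$$

By concavity, $f_j^N\le f_j$ and $F^N\le F$.

**Lemma 3.** *A minimizer of $F^N$ can be found in time polynomial in $n$, $\sum_j|N_j|$, and the bit length of the data and of the function values at the nodes.*

**Proof.** Let $Z_j$ be the set of slopes of $f_j^N$, all of which are positive. Let $e_j(s)$ be the intercept of the piece with slope $s$. Then $f_j^N(u)=\min_{s\in Z_j}[su+e_j(s)]$, and so

$$\min_\pi F^N(\pi)=\min_{z\in Z_1\times\dots\times Z_m}\Big[U(z)+\sum_je_j(z_j)\Big]. \tag{3.2}$$

The bracket is submodular by (3.1), and is evaluated by solving a linear assignment problem. Its domain is the lattice of ideals of a disjoint union of chains with $\sum_j(|Z_j|-1)$ elements. A submodular function on the ideals of a given finite poset can be minimized in polynomial time from an evaluation oracle [14, Section 6]. If $z$ minimizes the bracket, any permutation attaining $U(z)$ minimizes $F^N$. $\square$

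Taking all the integers of $I_j$ as nodes gives a pseudo-polynomial algorithm. We next show that polynomially many nodes suffice. Call $N$ *exact* if every minimizer $\pi$ of $F^N$ satisfies $F^N(\pi)=F(\pi)$. In that case $\min F^N=\min F$.

**Lemma 4.** *There is an exact node family $C$ with $|C_j|\le2n^3+2$ for all $j$.*

**Proof.** The family of all integers is exact. We reduce its sets one at a time, preserving exactness. Let $N$ be exact with $N_j=I_j\cap\mathbb Z$. Put

$$E(\pi)=\sum_{l\ne j}f_l^N(T_l(\pi)),\qquad h(s)=\min_\pi\,[sT_j(\pi)+E(\pi)],\quad s>0.$$

The function $h$ is concave and piecewise linear, and its slopes are values of $T_j$.

*The function $h$ has at most $n^3$ slopes.* As in (3.2), $h(s)$ is the minimum of the submodular function

$$G(z)=U(z)+\sum_{l\ne j}e_l(z_l)$$

subject to $z_j=s$ and $z_l\in Z_l$ for $l\ne j$. The minimizers form a finite sublattice. Let $z(s)$ be the greatest one.

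By the monotonicity argument of Topkis [15], the points $z(s)$ form a chain. Indeed, let $z$ and $z'$ be two of them, with $z_j$ preceding $z'_j$ in the order of coordinate $j$. Then $G(z\wedge z')\ge G(z)$, because these two points have the same $j$th coordinate. Submodularity gives $G(z\vee z')\le G(z')$. Since $z'$ is the greatest minimizer, $z\vee z'=z'$.

Any permutation attaining $U(z(s))$ also attains $h(s)$. If $h$ is differentiable at $s$, its value of $T_j$ is therefore $h'(s)$. Choose one $s$ inside each linear piece of $h$, and apply Lemma 2(2) to the chain $p(z(s))$. Distinct slopes require distinct load vectors, so there are at most $n^3$ slopes.

*Reducing $N_j$.* Let $C_j$ consist of the ends of $I_j$ and of those numbers $u$ and $u+1$ that lie in $I_j$, where $u$ ranges over the slopes of $h$. Let $N'$ be obtained from $N$ by replacing $N_j$ with $C_j$, and let $\pi$ minimize $F^{N'}$. We claim that

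$$f_j^{N'}(T_j(\pi))=f_j(T_j(\pi)). \tag{3.3}$$

This is clear if $T_j(\pi)\in C_j$. Otherwise let $g$ be the affine function that agrees with $f_j^{N'}$ on the gap containing $T_j(\pi)$, and let $s>0$ be its slope. Since $g\ge f_j^{N'}$, every permutation $\rho$ satisfies

$$g(T_j(\rho))+E(\rho)\ \ge\ F^{N'}(\rho)\ \ge\ F^{N'}(\pi)\ =\ g(T_j(\pi))+E(\pi). \tag{3.4}$$

Thus $\pi$ attains $h(s)$, and $T_j(\pi)$ lies between the right derivative $u$ and the left derivative $u'$ of $h$ at $s$. Both belong to $C_j$, so $u<T_j(\pi)<u'$.

Each of $u$ and $u'$ equals $T_j(\rho)$ for some $\rho$ attaining $h(s)$. For these permutations (3.4) holds with equality throughout. Hence $f_j^{N'}=g$ at $u$ and $u'$, and by concavity on all of $[u,u']$. The concave function $f_j$ then agrees with $g$ at the three distinct nodes $u,u+1,u'$, and therefore on $[u,u']$. This proves (3.3).

It follows that $F^{N'}(\pi)=F^N(\pi)$. Since $F^{N'}\le F^N$ everywhere, $\pi$ also minimizes $F^N$. As $N$ is exact, $F^{N'}(\pi)=F(\pi)$. Hence $N'$ is exact. $\square$

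Lemma 4 does not tell us how to find $C$, and the algorithm never computes it. We use successive refinement of linear underestimates, an idea going back to Falk and Soland [6]. The family $C$ serves only to bound the number of refinements.

**Theorem 1.** *The two-factor ordering problem (1.3), with concave nondecreasing functions $f_j$, can be solved exactly in time polynomial in $n$, $m$, and the maximum bit length of the factors, weights and function values.*

**Proof.** Start with each $N_j$ consisting of the two ends of $I_j$, and repeat the following round.

1. Find a minimizer $\pi$ of $F^N$ by Lemma 3.
2. If $F^N(\pi)=F(\pi)$, output $\pi$ and stop.
3. For each $j$ with $T_j(\pi)\notin N_j$, take the gap $(u,u')$ containing $T_j(\pi)$ and add $\lfloor(u+u')/2\rfloor$ to $N_j$.

The output is optimal because $F^N\le F$.

Fix an exact family $C$ as in Lemma 4. We claim that every round which does not stop bisects, for some $j$, a gap containing a node of $C_j$. Suppose not, and consider any $j$. If $T_j(\pi)\in N_j$, then $f_j^N=f_j\ge f_j^C$ at that point. Otherwise $f_j^C$ is affine on the gap of $N_j$ containing $T_j(\pi)$, and it is at most $f_j=f_j^N$ at both ends of the gap. In either case $f_j^C(T_j(\pi))\le f_j^N(T_j(\pi))$. Hence

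$$F^C(\pi)\le F^N(\pi)\le\min F=\min F^C.$$

So $\pi$ minimizes $F^C$, and exactness gives $F(\pi)=F^C(\pi)\le F^N(\pi)$. The round would then have stopped, a contradiction.

Bisecting a gap of length $d$ leaves gaps of length at most $\lceil d/2\rceil$, and a gap of length one contains no integer. A given node of $C_j$ therefore lies in a bisected gap at most $\lceil\log_2W\rceil$ times. The number of rounds is at most

$$1+m(2n^3+2)\lceil\log_2W\rceil.$$

Each round adds at most $m$ nodes, so each takes polynomial time by Lemma 3. $\square$

The theorem also applies when all the functions of one type are nonincreasing, since that factor can be replaced by its negative. In the following corollaries all data are integers.

**Corollary 1.** *The bus power (1.1) can be minimized in polynomial time, for arbitrary lengths $\ell_k\ge0$, in each of the following cases.*

1. *There are two modes, and each is dominated by one of the terminals.*
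2. *The traffic between tasks is $a_ia_j$ with $a_i\ge0$, and the traffic between each task and each terminal is arbitrary.*

**Proof.** Segments $0$ and $n$ carry constant traffic. In case 1, let the tasks have activities $a_i$ in the first mode, with sum $S$, and let the left and right terminals have activities $h$ and $h'$. This mode contributes

$$\ell_k(h+A_k)(h'+S-A_k)$$

at segment $k$, which is concave in $A_k$. On $[0,S]$ all these functions are nondecreasing if $h'\ge h+S$, and all are nonincreasing if $h\ge h'+S$. The second mode gives the terms of type $b$ in the same way.

In case 2, let $S=\sum_ia_i$, and let task $i$ have traffic $g_i$ with the left terminal and $g'_i$ with the right one. Put $b_i=g'_i-g_i-Sa_i$. Up to a constant, the traffic across segment $k$ is $A_k(2S-A_k)+B_k$. Both summands are concave and nondecreasing on their ranges. $\square$

**Corollary 2.** *The stack cost (1.2) can be minimized in polynomial time for all concave $f_k$ and positive $\lambda_k$.*

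**Proof.** Choose an integer $\kappa\ge0$ such that every $f_k(u)+\kappa u$ is nondecreasing on the integers of its range. By concavity, only the last increment of each $f_k$ needs to be checked. Replace $f_k(u)$ by $f_k(u)+\kappa\lambda_ku$, interpolated linearly between integers, and replace $b_i$ by $b_i-\kappa a_i$. The cost is unchanged, and Theorem 1 applies. $\square$

## 4. The hardness of bus allocation with several modes

Concavity cannot be dropped from Theorem 1. For $n$ even, $b=-a$ and $S=\sum_ia_i$, the sum

$$\max(2A_{n/2},S)+\max(2B_{n/2},-S)=|2A_{n/2}-S|$$

expresses PARTITION with equal cardinalities [9]. We now show that monotonicity and the limit of two factors are also needed, even for the bus. Both reductions use the same auxiliary problem.

A *slot system* has $2\nu$ items and $2\nu$ slots, the slots being the integers $t$ with $2\le|t|\le\nu+1$. Item $i$ has rational parameters $\xi_i,\eta_i,\gamma_i$ and $b_i\ge0$. Slot $t$ has a rational price $u(t)$. Put

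$$c_i(t)=\begin{cases}u(t)+b_i-\xi_i|t|,&t<0,\\ u(t)-b_i-\eta_i|t|,&t>0.\end{cases}$$

A slot is *tight* for $i$ if it minimizes $c_i$. A bijection $i\mapsto t_i$ from items to slots is a *tight placement* if every item gets a tight slot. The goal is to minimize

$$Q=\sum_{i<j}b_ib_j|t_i-t_j|+\sum_i\gamma_i|t_i| \tag{4.1}$$

over the tight placements. We require three properties:

- a tight placement exists;
- every nonminimal value of $c_i$ exceeds its minimum by at least $1$;
- the values of $Q$ on tight placements differ by integers.

**Lemma 5.** *Let $\Lambda\ge2$ bound $\nu$ and the absolute values of the data of a slot system. One can construct in polynomial time a bus instance, with unit lengths and nonnegative integer activities at most $\Lambda^{O(1)}$, such that every optimal allocation yields a solution of the slot system. The instance can be chosen to have any of the following forms:*

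1. *two modes and no terminals, provided that $\xi_i=\eta_i$ for all $i$;*
2. *three modes and no terminals;*
3. *three modes, all dominated by the left terminal.*

**Proof.** Take the items as tasks, and add three tasks $H,H^+,H^-$. Given an allocation, let $t_i,t_+,t_-$ be the positions of item $i$, $H^+$ and $H^-$ relative to $H$. Define

$$\Phi_0=2|t_+|+2|t_-|+\sum_i|t_i|,\qquad \Phi_1=t_--t_+,$$

$$\Phi_2=\sum_i\Big[b_i|t_i-t_+|-\Big(b_i+\frac{\xi_i+\eta_i}{2}\Big)|t_i|+\frac{\xi_i-\eta_i}{2}\,t_i\Big].$$

The value $\Phi_0$ is minimal exactly when $\{t_+,t_-\}=\{1,-1\}$ and the items fill the slots. Among these allocations, $\Phi_1$ is minimal exactly when $t_+=1$. Then $\Phi_2=\sum_ic_i(t_i)-\sum_tu(t)$, which is minimal exactly for the tight placements. At each of these stages, a nonminimal value exceeds the minimum by at least $1$.

Choose integers $M$, $J$ and $K$ in this order, each sufficiently large and of size $\Lambda^{O(1)}$, and put

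$$\Phi=K\Phi_0+J\Phi_1+\Phi_2+Q/M^2.$$

The minimizers of $\Phi$ solve the slot system, and every other allocation costs at least $M^{-2}$ more. It suffices to realize $\Phi$ up to an additive constant and an error below $M^{-2}/4$. We split $\Phi$ into three parts.

The first part is

$$\sum_ib_i|t_i-t_+|+M^{-2}\sum_{i<j}b_ib_j|t_i-t_j|.$$

It is exactly the cost of a mode in which $H^+$ has activity $M$, item $i$ has activity $b_i/M$, and the other tasks have activity zero.

The second part has the form $\sum_{x\ne H}s_x|\pi(x)-\pi(H)|$, where all $s_x\ge0$ for large $K$. In a second mode give $H$ activity $M_2$ and each other task $x$ activity $s_x/M_2$. The error is at most $\Lambda^{O(1)}/M_2^2$.

The third part is $J\Phi_1+\sum_i(\xi_i-\eta_i)t_i/2$. It is linear in the positions. Since the sum of all positions is fixed, it equals $\sum_x\lambda_x\pi(x)$ up to a constant, with coefficients $\lambda_x\ge0$ that do not depend on $K$. The three forms differ only in the treatment of this part.

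*Form 1.* Omit $J\Phi_1$, so that the third part vanishes. The cost is then invariant under reversal of the bus, and we may assume $t_+=1$ in an allocation minimizing $\Phi_0$.

*Form 2.* Add a task $D$ that is active only in a third mode, with activity $M_2$. In this mode give each other task $x$ activity $\lambda_x/M_2$. Up to the same small error, the mode costs $\sum_x\lambda_x|\pi(x)-\pi(D)|$. Take $K$ large enough to outweigh this term too. Minimizing $\Phi_0$ makes the old tasks consecutive, so $D$ is at an end. By reversal it is at the left end, and the mode then realizes the third part up to a constant.

*Form 3.* Give the left terminal the vector $(0,0,M_3)$. Give task $x$ the third coordinate $\Gamma+\lambda_x/M_3$, where $\Gamma$ is five times the largest activity in the first two modes. The traffic $\Gamma^2$ between all pairs of tasks has constant cost, as does the traffic $M_3\Gamma$ between each task and the terminal. For large $M_3$, the remaining traffic realizes the third part with a small error.

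Now apply to all the vectors the orthogonal matrix

$$\frac13\begin{pmatrix}2&2&1\\-2&1&2\\1&-2&2\end{pmatrix}.$$

The traffic is unchanged, and the choice of $\Gamma$ keeps all activities nonnegative. The terminal now has activity at least $M_3/3$ in every mode. For large $M_3$ it dominates all three with room to spare.

In each form, round the activities down to multiples of $1/M_4$, for a large integer $M_4$, and multiply them by $M_4$. We have chosen a fixed number of constants, each polynomial in $\Lambda$ and the preceding ones. All activities are therefore at most $\Lambda^{O(1)}$. $\square$

In both constructions below, every item has one or two tight slots. Regard it as a loop or an edge on the slots. The resulting graph will be a disjoint union of loops and cycles covering all the slots. A tight placement is then a choice of orientation $\sigma_j\in\{0,1\}$ for each cycle $j$.

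For an integer $k$, let $\beta_k=\sum_{t_i\le k}b_i$, and let $\beta=\sum_ib_i$. Let $\tau_j(k)$ be the change in $\beta_k$ when $\sigma_j$ goes from $0$ to $1$. The first sum in (4.1) equals $\sum_k\beta_k(\beta-\beta_k)$. Hence

$$Q=\text{const}+\sum_jh_j\sigma_j-2\sum_{j<l}\langle\tau_j,\tau_l\rangle\,\sigma_j\sigma_l. \tag{4.2}$$

Each cycle will contain an item whose two tight slots have different absolute values. By choosing $\gamma_i$ for this item, and zero for the others, we can give $h_j$ any prescribed value. The size of $\gamma_i$ is polynomial in that value, $\nu$ and $\beta$.

**Theorem 2.** *Minimizing (1.1) with two modes, unit lengths and no terminals is NP-hard.*

**Proof.** We reduce from PARTITION [9]. Let $d_1,\dots,d_q$ be positive integers with sum $S$. Put $\nu=2q$, $\alpha=4S$ and $\omega=\alpha(\nu+1)$. For $s>0$ set

$$u(-s)=\alpha s^2,\qquad u(s)=\alpha(s^2-s)+2\omega.$$

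Every item will have $\eta=\xi$. The formula for its cost on the left is then minimized when $|t|$ is an integer nearest to $\xi/(2\alpha)$. On the right it is minimized at an integer nearest to $\xi/(2\alpha)+1/2$.

For each $j$, put $s=2j$ and $b^0=\omega-\alpha(s+1)/2$, and create four items.

| Item | $\xi=\eta$ | $b$ | Tight slots |
|---|---|---|---|
| $X_j$ | $\alpha(2s+3/2)$ | $b^0$ | $-(s+1)$ and $s+1$ |
| $Y_j$ | $\alpha(2s+1)$ | $b^0-(2s+2)d_j$ | $-(s+1)$ and $-s$ |
| $Z_j$ | $\alpha(2s+1)-2d_j$ | $b^0+d_j$ | $-s$ and $s+1$ |
| $O_j$ | $\alpha(2s-1)$ | $\omega$ | $s$ |

Substitution shows that the best left and right costs are equal for $X_j$ and for $Z_j$. For $Y_j$ the best right cost is larger by $(4s+4)d_j$, and for $O_j$ the best left cost is larger by $\alpha s$. This verifies the last column. All costs are integers, and all $b$ are nonnegative.

Thus $O_j$ is a loop, and $X_j,Y_j,Z_j$ form a triangle. Let the slots $-(s+1),-s,s+1$ hold $X_j,Y_j,Z_j$ when $\sigma_j=0$, and $Y_j,Z_j,X_j$ when $\sigma_j=1$. Then

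$$\tau_j(k)=\begin{cases}-(2s+2)d_j,&k=-(s+1),\\ d_j,&-s\le k\le s,\\ 0,&\text{otherwise.}\end{cases}$$

The entries of $\tau_j$ sum to $-d_j$. For $l>j$, the vector $\tau_l$ equals $d_l$ on the whole support of $\tau_j$. Hence $\langle\tau_j,\tau_l\rangle=-d_jd_l$.

Use the item $Y_j$ to set $h_j=d_j^2-Sd_j$. Then (4.2) becomes

$$Q=\text{const}+T(T-S),\qquad T=\sum_jd_j\sigma_j.$$

Its values differ by integers, and a minimizer has $T=S/2$ exactly when a partition exists. Form 1 of Lemma 5 completes the reduction. $\square$

**Theorem 3.** *Minimizing (1.1) with three modes and unit lengths is strongly NP-hard. This holds both without terminals and when the left terminal dominates every mode.*

**Proof.** We reduce from unweighted MAX CUT [9]. Take a simple graph with edges $1,\dots,q$ and no isolated vertices, and put $\nu=4q$.

For edge $e=\{j,l\}$ with $j<l$, assign the four left slots

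$$-4e-1,\quad -4e,\quad -4e+1,\quad -4e+2$$

to the vertices $j,l,l,j$, respectively. Give these slots the *charges* $+1,-1,+1,-1$. Vertex $j$ thus owns $2\deg(j)$ left slots. Give it also a block of $2\deg(j)$ consecutive right slots, the blocks being disjoint. Join all the slots of $j$ into one cycle that alternates between left and right.

Put $\alpha=2(\nu+1)^2$, and for $s,r>0$ set $u(-s)=\alpha s^2$ and $u(r)=r^2$. For each cycle edge $\{-s,r\}$ create an item with

$$b=\frac{\alpha s^2}{2}+\delta,\qquad \xi=2\alpha s+\theta,\qquad \eta=2r,\qquad\text{where }\theta=\frac{2\delta+r^2}{s}.$$

The value $\delta\in\{0,1\}$ is chosen below. This item has $c(-s)=c(r)=-b-r^2$, and

$$c(-s')-c(-s)=\alpha(s'-s)^2-\theta(s'-s),\qquad c(r')-c(r)=(r'-r)^2.$$

Since $0<\theta\le\alpha-1$, its tight slots are exactly $-s$ and $r$, and every other slot costs at least $1$ more.

Each left slot is tight for two items, and each item has just one tight left slot. We can therefore choose the values $\delta$ so that, when $\sigma_j$ goes from $0$ to $1$, the value of $b$ in each left slot of $j$ changes by the charge of that slot.

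For edge $e=\{j,l\}$ as above, $\tau_j$ then takes the values $1,1,1,0$ on the four slots, and $\tau_l$ takes the values $0,-1,0,0$. All other vectors $\tau$ vanish there. The left charges of each vertex sum to zero, and reorienting a cycle preserves its total $b$. Hence, for $k\ge-1$, $\tau_j(k)$ vanishes outside the right block of $j$. These blocks are disjoint. It follows that $\langle\tau_j,\tau_l\rangle=-1$ for adjacent vertices, and $\langle\tau_j,\tau_l\rangle=0$ for all other distinct pairs.

A left slot has two distinct right neighbors, so each cycle contains an item with $s\ne r$. Use it to set $h_j=-\deg(j)$. Then (4.2) becomes

$$Q=\text{const}-\sum_{\text{edges }\{j,l\}}(\sigma_j+\sigma_l-2\sigma_j\sigma_l),$$

which is a constant minus the size of the cut defined by $\sigma$. All the data are bounded by a polynomial in $q$. Forms 2 and 3 of Lemma 5 give the two assertions. $\square$

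The cost in Theorem 2 has the form (1.3) with concave functions that are not monotone. The dominated case of Theorem 3 has monotone concave functions and three factors. Thus neither restriction can be removed from Theorem 1 unless P = NP.

## 5. Conclusions and further research

Ordering problems with two factors and monotone concave costs can be solved exactly in polynomial time, with no relation assumed between the factors. This gives models of dependent bus traffic and of 3D stacking of the kind requested in [5], with an algorithm taking the place of a fixed permutation. On a bus without terminals, a second mode already makes power minimization NP-hard.

Theorem 2 uses exponentially large activities, and we do not know whether two modes without terminals admit a pseudo-polynomial algorithm. The running time in Theorem 1 is a polynomial of high degree, so a faster or strongly polynomial algorithm would be useful. Dependent traffic under the squared-distance latency cost of [5], and on a mesh, is not treated here.
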